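# Weisfeiler and Leman Stop at Pentagons: A Short Proof and the Exact Range of the Cactus Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Paolino, Maskey, Welke and Kutyniok, which says that the $r$-loopy Weisfeiler-Leman test ($r$-ℓWL) determines the homomorphism counts of all cactus graphs with cycles of length at most $r+2$. The theorem is stated for every $r$. We show that it is true for $r\le 3$ and **false for every $r\ge 4$**. For $r\le3$ we give a proof by one short induction, without tree decompositions or unfolding trees. For $r=4$, two 4-regular graphs on 44 nodes form a counterexample that can be checked by hand. A general construction handles every $r\ge4$, including the stronger test used in the original proof. Our induction also gives two corrected statements that hold for all $r$.

## 1 Introduction

The expressive power of a graph neural network (GNN) can be measured by the homomorphism counts it determines (Zhang et al., 2024). For ordinary message passing, and for the Weisfeiler-Leman test (1-WL) that bounds it, these are the counts of forests. Many architectures have been designed to see cycles as well.

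One of them is built on the test $r$-ℓWL of Paolino et al. (2024), in which a node reads the colors along every simple cycle of length at most $r+2$ through it. Their main result, Theorem 2 of that paper, is the following assertion, which we call the *cactus theorem*.

> For every $r\ge0$, graphs that $r$-ℓWL does not distinguish receive equally many homomorphisms from each cactus graph whose cycles have length at most $r+2$.

The published argument uses canonical tree decompositions, unfolding trees and three counting identities. Any proof must deal with one mismatch: the test sees *simple cycles*, whereas a homomorphism may send a cycle to any *closed walk*. We address this mismatch directly. Merging nodes in a cycle of length at most five produces a smaller cactus, so induction applies. Merging nodes in a hexagon can produce two triangles with a common edge, and there the theorem fails.

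**Main Contributions.** We do not prove the cactus theorem for all $r$, because it is false. We prove it for every $r$ for which it holds, namely $r\le 3$ (Theorem 1). The proof occupies Appendices A and B and uses nothing beyond inclusion–exclusion. We refute it for every other $r$ (Proposition 1 and Theorem 2). We also settle the extension to fan cacti claimed in the appendix of the original paper, which holds exactly for $r\le2$. Finally, we recover the whole range of $r$ by changing either the counts or the test (Theorem 3).

## 2 Related Work

Dvořák (2010) and Dell et al. (2018) characterized 1-WL by homomorphism counts of trees. Our induction extends the standard argument that rooted tree counts are constant on stable color classes; see Grohe et al. (2021) for the algebraic treatment of rooted counts. Barceló et al. (2021) studied GNNs that take rooted homomorphism counts as input features.

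The closest work is that of Maehara and NT (2024). Their networks aggregate over all *homomorphisms* from given rooted patterns, and they characterize the resulting expressivity by the graphs glued from those patterns. With cycles as patterns this gives cactus counts, but for a test based on closed walks. Theorem 3 ii) is in essence this case of their result, and we do not claim it as new. Ten Cate et al. (2026) show that sum aggregation over homomorphisms and over embeddings are equally expressive when the patterns may be chosen freely. In $r$-ℓWL the patterns are fixed, so neither result decides the cactus theorem.

The passage between injective and arbitrary homomorphisms through quotients goes back to Lovász (1967). For short cycles it underlies the counting formulas of Harary and Manvel (1971) and Alon et al. (1997), and Lemma 2 is a rooted formula of that kind. Lemma 3 uses the classical permutation proof that free groups are residually finite, a standard source of graphs of large girth (see Biggs, 1988). We know of no earlier counterexample to the cactus theorem.

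## 3 Preliminaries

Graphs are finite, simple and undirected. We write $G+H$ for the disjoint union, $mG$ for $m$ disjoint copies of $G$, and $\hom(F,G)$ for the number of edge-preserving maps $V(F)\to V(G)$. If $F$ has a root, then $h_F(v)$ is the number of these maps that send the root to $v$. Thus $\hom(F,G)=\sum_{v\in V(G)}h_F(v)$.

**Definition 1.** A graph is a *cactus* if no two of its cycles share an edge. The class $\mathcal M^k$ consists of the cacti with no cycle longer than $k$. The *blocks* of a cactus are its cycles and its bridges.

**Definition 2.** Root each component of a graph in $\mathcal M^k$. To each cycle, add any set of chords at its node nearest to the root. The resulting graphs are the *fan cacti*, and they form the class $\mathcal M^k_{\mathrm{fan}}$. A chord belongs to the block of its cycle.

The smallest graph that is not a cactus is the *diamond* $D$, which is $K_4$ minus an edge. Its two nodes of degree 2 are its *tips*, and the other two are its *spine nodes*.

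## 4 Loopy Weisfeiler-Leman Algorithms

**Definition 3.** For a node $v$ and $q\ge0$, let $\mathcal W_q(v)$ be the set of walks $\mathbf p=(p_1,\dots,p_{q+1})$ such that $p_1$ and $p_{q+1}$ are neighbors of $v$. Let $\mathcal N_q(v)$ be the subset in which $v,p_1,\dots,p_{q+1}$ are distinct.

Hence $\mathcal N_0(v)$ is the set of neighbors of $v$. For $q\ge1$, the set $\mathcal N_q(v)$ lists each $(q+2)$-cycle through $v$ once in each direction. (The printed definition of a simple path in the original paper omits the last index from its distinctness condition. Its text and proofs use the usual meaning, as we do.)

**Definition 4** (Paolino et al., 2024)**.** The test $r$-ℓWL starts from a constant coloring and iterates

$$c^{(t+1)}(v)=\mathrm{HASH}\Big(c^{(t)}(v),\ \big(\{\!\{c^{(t)}(\mathbf p)\mid \mathbf p\in\mathcal N_q(v)\}\!\}\big)_{q=0}^{r}\Big),$$

where HASH is injective and $c^{(t)}(\mathbf p)$ is the sequence of colors along $\mathbf p$.

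We also consider the following variants.

- The test $r$-ℓWL⁺ additionally records, for each $p_i$, whether it is adjacent to $v$. This is the version with atomic types on which the original proof is based (Paolino et al., 2024, Appendix G.3).
- The tests $r$-wWL and $r$-wWL⁺ are defined in the same way, with $\mathcal W_q$ in place of $\mathcal N_q$.

**Definition 5.** Two graphs are *equivalent* under a test if their multisets of colors agree in every round. The test can *homomorphism-count* a graph $F$ if $\hom(F,G)=\hom(F,H)$ for all equivalent $G,H$. It can homomorphism-count a class if it can do so for each member.

The original version with atomic types also gives each node the colors of its non-neighbors. These are determined by the colors of its neighbors and of the whole graph, so the equivalence relation is the same.

## 5 Expressivity of $r$-ℓWL

We state the results here and give complete proofs in the appendix.

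### 5.1 Homomorphism Expressivity for $r\le3$

**Theorem 1.** *If $0\le r\le3$, then $r$-ℓWL can homomorphism-count $\mathcal M^{r+2}$. If $0\le r\le2$, then $r$-ℓWL⁺ can homomorphism-count $\mathcal M^{r+2}_{\mathrm{fan}}$.*

The proof picks a block at the root of the cactus. One color update counts the homomorphisms that are injective on this block. Inclusion–exclusion counts the others in terms of smaller cacti.

### 5.2 Counterexamples for $r\ge4$

We begin with an explicit pair. Let $Q$ be the graph on $\mathbb Z_{11}$ in which $i$ is adjacent to $i\pm1$ and $i\pm2$. Let $R$ be the following ring of eleven copies of $K_4$ on $\mathbb Z_{22}\times\{0,1\}$. Each set $\{2j,2j+1\}\times\{0,1\}$ is a clique, and $(2j-1,\varepsilon)$ is adjacent to $(2j,\varepsilon)$ for all $j$ and $\varepsilon$.

**Proposition 1.** *The graphs $4Q$ and $R$ are 4-ℓWL equivalent, but*

$$\hom(C_6,4Q)=44\cdot442\ \ne\ 44\cdot424=\hom(C_6,R).$$

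Since $C_6\in\mathcal M^6$, this refutes the cactus theorem at $r=4$. The theorem is not restored by increasing $r$, adding atomic types or requiring connected graphs.

**Theorem 2.** *The following hold, even when the tests are run only on connected graphs.*

*i) For $r\ge4$, $r$-ℓWL cannot homomorphism-count $C_6$.*

*ii) For $r\ge4$, $r$-ℓWL⁺ cannot homomorphism-count the cactus formed by two hexagons with one common node.*

*iii) For $r\ge3$, $r$-ℓWL⁺ cannot homomorphism-count the fan cactus formed by a pentagon and both chords at one node.*

The gap in the original argument is in the lemma that relates bag isomorphisms to unfolding trees (Paolino et al., 2024, Lemma 6 in Appendix G). The largest bags of a cycle $x_0x_1\dots x_k$ are the sets $\{x_0,x_i,x_{i+1}\}$. The proof assumes that a map which is an isomorphism on each bag sends $x_1,\dots,x_k$ to a simple path. However, in a diamond with tips $v,w$ and spine nodes $a,b$, the closed walk $v,a,b,w,a,b,v$ repeats nodes without repeating one in any bag. It is an isomorphism on each bag of the hexagon with chords $x_0x_2$ and $x_0x_4$.

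### 5.3 Two Corrected Statements for All $r$

The mismatch between cycles and closed walks can be removed on either side.

**Theorem 3.** *Let $r\ge0$.*

*i) For every $F\in\mathcal M^{r+2}$, graphs that are $r$-ℓWL equivalent receive equally many homomorphisms from $F$ that are injective on each block.*

*ii) The test $r$-wWL can homomorphism-count $\mathcal M^{r+2}$.*

*For $r$-ℓWL⁺ and $r$-wWL⁺, respectively, both statements extend to $\mathcal M^{r+2}_{\mathrm{fan}}$.*

**Implications.** Corollary 2 i) of Paolino et al. (2024) asserts that $r$-ℓWL is at least as powerful as a GNN with input features $h_{C_3},\dots,h_{C_{r+2}}$. By Theorem 2 i), this fails for $r\ge4$, since such a GNN can sum $h_{C_6}$ over all nodes. Their comparisons with subgraph GNNs invoke the cactus theorem only at $r=1$, which Theorem 1 covers. Their results on counting cycles as subgraphs and on the strictness of the hierarchy do not use it.

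## 6 Conclusion

The cactus theorem holds exactly as long as every loopless quotient of a permitted cycle is again a cactus, that is, up to pentagons. In this range a single induction proves it. Beyond it, one can count block-injective homomorphisms or aggregate over closed walks. The graphs we construct for Theorem 2 are large and depend on $r$. We leave open whether one pair of graphs can serve for all $r\ge4$ at once.

# Appendix

## A Preparation for Proofs

**Determined functions.** Fix a test and two equivalent graphs $G,H$. Run the test on $G+H$ until no color class splits. Call a real function on the nodes *determined* if it is constant on each color class. Products and linear combinations of determined functions are determined. By equivalence, a determined function has the same sum over $G$ as over $H$.

Since no class splits, nodes of the same color see the same multisets of color sequences. Hence, for $r$-ℓWL and $1\le k\le r+1$,

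$$f_1,\dots,f_k\text{ determined}\quad\Longrightarrow\quad v\mapsto\sum_{\mathbf p\in\mathcal N_{k-1}(v)}\ \prod_{i=1}^kf_i(p_i)\ \text{ determined.}\tag{1}$$

For $r$-wWL the same holds with $\mathcal W_{k-1}$. For the tests marked ⁺, the sum may also be restricted to those $\mathbf p$ in which prescribed entries are adjacent to $v$.

**Removing a block.** Let $F$ be a connected cactus with root $x_0$ and at least one edge. Choose a block $B$ containing $x_0$. It is a bridge $x_0x_1$, in which case we set $k=1$, or a cycle $x_0x_1\dots x_k$. Deleting the edges of $B$ separates its nodes from one another, since a remaining path between two of them would put an edge of $B$ on a further cycle. We are left with smaller connected cacti $F_0,\dots,F_k$, rooted at $x_0,\dots,x_k$.

The same holds for a rooted fan cactus. In that case all chords of $B$ start at $x_0$. Each $F_i$ is a fan cactus with root $x_i$, because every path from $x_0$ enters $F_i$ at $x_i$.

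## B Appendix for Section 5.1

We prove a node-level statement, from which Theorem 1 follows.

**Lemma 1.** *Let $r\ge0$, and let $F\in\mathcal M^{\min(r,3)+2}$ be connected and rooted. Then $h_F$ is determined under $r$-ℓWL. For $r\le2$, the same holds for connected rooted $F\in\mathcal M_{\mathrm{fan}}^{r+2}$ under $r$-ℓWL⁺.*

*Proof.* We use induction on $|V(F)|$. For a single node, $h_F=1$. Otherwise take $B,F_0,\dots,F_k$ as in Appendix A. For a set $P$ of unordered pairs of distinct nodes of $B$, let $F/P$ be the rooted graph obtained by merging each pair in $P$ and discarding repeated edges. We set $h_{F/P}=0$ if this creates a loop.

Count the homomorphisms that send $x_0$ to $v$ and are injective on $B$, first by the image of $B$ and then by inclusion–exclusion:

$$h_{F_0}(v)\sum_{\mathbf p\in\mathcal N_{k-1}(v)}\ \prod_{i=1}^kh_{F_i}(p_i)\;=\;h_F(v)+\sum_{P\ne\emptyset}(-1)^{|P|}\,h_{F/P}(v).\tag{2}$$

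The left side is determined, by induction and (1).

Now let $P\neq\emptyset$ create no loop. Then $B$ has non-adjacent nodes, so it is $C_4$ or $C_5$. Merging one pair turns $C_4$ into a path and $C_5$ into a triangle with a pendant edge. Any further merging leaves at most three nodes. Thus $B/P$ is a cactus whose cycles are triangles. The graph $F/P$ consists of $B/P$ with each $F_i$ attached at a single node, so it is a smaller cactus in the same class. By induction, the sum on the right of (2) is determined, and therefore so is $h_F$.

For fan cacti, restrict the sum on the left to those $\mathbf p$ with $p_i$ adjacent to $v$ for each chord $x_0x_i$. Since $r\le2$, the graph $B/P$ has at most three nodes, and the same argument applies. ∎

*Proof of Theorem 1.* For connected $F$, sum $h_F$ over $G$ and over $H$ and apply Lemma 1. In general, $\hom(F,\cdot)$ is the product of the counts of the components of $F$. ∎

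## C Appendix for Section 5.2

### C.1 Proof of Proposition 1

Both $4Q$ and $R$ are 4-regular, have 44 nodes and are vertex-transitive. For the transitivity of $R$, use $i\mapsto i+2$, $i\mapsto1-i$ and $\varepsilon\mapsto1-\varepsilon$. We first show that both graphs have $44,44,44,88$ cycles of lengths $3,4,5,6$, respectively.

*Cycles of $Q$.* Traverse a cycle of length $k\le6$. Its steps lie in $\{\pm1,\pm2\}$ and sum to $0$ or $\pm11$.

The cycles with sum $0$ are the projections of the $k$-cycles of the graph on $\mathbb Z$ with the same steps. That graph is a planar strip of triangles $\{i,i+1,i+2\}$, so its $k$-cycles are the boundaries of $k-2$ consecutive triangles. This gives 11 cycles of each length in $Q$.

A cycle with sum $\pm11$ has, in one direction, five steps $+2$ and one step $+1$. There is one such hexagon for each edge $\{i,i+1\}$. The counts for $Q$ are therefore $11,11,11,22$.

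*Cycles of $R$.* Call the two edges between consecutive cliques a *link*. Two consecutive links form an edge cut, so a cycle meets all eleven links with the same parity. A cycle of length at most 6 thus contains both edges or neither edge of each link. It contains at most one link, since two links cover eight nodes.

Each clique contains 4 triangles and 3 four-cycles. Two given nodes of a clique are joined inside it by $1,2,2$ paths of lengths $1,2,3$. The cycles containing a given link and no other are therefore counted, by length, by

$$z^2(z+2z^2+2z^3)^2=z^4+4z^5+8z^6+\cdots.$$

The counts for $R$ are $11\cdot(4,\ 3+1,\ 4,\ 8)$, as claimed.

*Equivalence.* By transitivity, every node of either graph has $|\mathcal N_q(v)|=4,6,8,10,24$ for $q=0,\dots,4$. By induction on the round, 4-ℓWL gives all 88 nodes the same color.

*Closed walks.* The number $h_{C_6}(v)$ is the sum, over all $u$, of the squared number of walks of length 3 from $v$ to $u$. In $Q$, the numbers of such walks from $0$ to $0,\pm1,\dots,\pm5$ are $6,9,9,4,3,4$. They are the coefficients of $(z^{-2}+z^{-1}+z+z^2)^3$ modulo $z^{11}-1$. Hence

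$$h_{C_6}=36+2(81+81+16+9+16)=442\quad\text{on }Q.$$

In $R$, the numbers of walks from $(0,0)$ to $(i,0)$ and $(i,1)$ are as follows.

| $i$ | −3 | −2 | −1 | 0 | 1 | 2 | 3 |
|---|---|---|---|---|---|---|---|
| length 2 | 0, 0 | 1, 1 | 0, 2 | 4, 2 | 2, 2 | 1, 1 | 0, 0 |
| length 3 | 1, 1 | 3, 3 | 8, 4 | 6, 10 | 9, 9 | 3, 3 | 2, 2 |

Hence $h_{C_6}=2+18+80+136+162+18+8=424$ on $R$. ∎

### C.2 Hexagons and Diamonds

The next lemma isolates the part of $h_{C_6}$ that the test may miss. Let $\mathrm{tip}(v)$ and $\mathrm{spine}(v)$ count the diamond subgraphs, not necessarily induced, that have $v$ as a tip and as a spine node, respectively.

**Lemma 2.** *For $r\ge4$, the function $h_{C_6}+6\,\mathrm{tip}+12\,\mathrm{spine}$ is determined under $r$-ℓWL, and hence under $r$-ℓWL⁺.*

*Proof.* Identity (2) holds for a cycle of any length. For $F=B=C_6$, its left side is $|\mathcal N_4(v)|$, which is determined. Let $P\neq\emptyset$ create no loop.

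If $P$ contains no pair of opposite nodes, then $C_6/P$ is bipartite. It is a four-cycle with a pendant edge or has at most four nodes, so it lies in $\mathcal M^4$.

Otherwise, merging an opposite pair gives two triangles with a common node. Each further pair must take one outer node from each triangle, which leaves four choices. Exactly one further pair gives a diamond, and more than one gives a triangle.

So all loopless proper quotients lie in $\mathcal M^4$, except for diamonds. These arise from $3\cdot4-3=9$ sets $P$, where we subtract 3 because the sets of two opposite pairs were counted twice. Each of the nine sets has size 2. The tips are the two unmerged nodes, so by rotational symmetry the root is a tip for $9\cdot\frac26=3$ of the sets. It is a spine node for the other 6.

A homomorphism from $D$ is either injective or merges the tips. Hence $h_D=2\,\mathrm{tip}+h_{C_3}$ when the root is a tip, and $h_D=2\,\mathrm{spine}+h_{C_3}$ otherwise. Substituting into (2) and applying Lemma 1 to the cactus terms proves the claim. ∎

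This gives an independent check of Proposition 1. We have $\mathrm{tip}=\mathrm{spine}=2$ on $Q$ and $\mathrm{tip}=\mathrm{spine}=3$ on $R$, and indeed $442+36=424+54$.

### C.3 Gluing Without New Short Cycles

**Lemma 3.** *For all $m\ge1$ and $L\ge3$ there is an $N\ge1$ with the following property. Let $X$ be a graph with at most $m$ nodes, and let $\tau:V(X)\to T$ assign types from a finite set. Then some graph $\widetilde X$ with $N$ nodes of each type is a union of copies of $X$ such that:*

*a) a node of type $i$ plays the role of $x\in V(X)$ in exactly one copy if $\tau(x)=i$, and in none otherwise;*

*b) two copies share at most one node;*

*c) every cycle of length at most $L$ lies in one copy.*

*Proof.* Let $\Omega$ be the set of reduced words of length at most $2L$ in the free group on $m$ letters. Let $\Gamma$ be the symmetric group on $\Omega$, and let $N=|\Gamma|$. Left multiplication by a letter $x$ is a partial injection of $\Omega$; extend it to $s_x\in\Gamma$. A nonempty word $w\in\Omega$, evaluated at the $s_x$, sends the empty word to $w$. In particular, it does not evaluate to the identity.

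Regard the nodes of $X$ as letters. On the node set $T\times\Gamma$, place one copy of $X$ for each $g\in\Gamma$, using the injective map $x\mapsto(\tau(x),gs_x)$. This defines $\widetilde X$, and a) is immediate.

Suppose that b) or c) fails. Then, for some $2\le n\le L$, there are distinct nodes $v_1,\dots,v_n$ and copies $g_1,\dots,g_n$ such that $g_j\ne g_{j+1}$ and $v_j$ lies in both $g_j$ and $g_{j+1}$, with indices modulo $n$. For b), take two shared nodes. For c), assign each edge of the cycle to a copy containing it, and take the nodes where the copy changes.

Let $v_j$ have role $x_j$ in $g_j$ and role $y_j$ in $g_{j+1}$. Then $g_js_{x_j}=g_{j+1}s_{y_j}$ for all $j$, so

$$s_{x_1}s_{y_1}^{-1}\cdots s_{x_n}s_{y_n}^{-1}=1.$$

Here $x_j\ne y_j$ because $g_j\neq g_{j+1}$, and $y_j\ne x_{j+1}$ because $v_j\ne v_{j+1}$. The word is thus reduced and has length $2n\le2L$, a contradiction. ∎

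### C.4 Proof of Theorem 2

We apply Lemma 3 with $m=48$ and $L=r+2$ to graphs $X$ whose components have at most four nodes. By c), the sets $\mathcal N_q(v)$ in $\widetilde X$ are empty for $3\le q\le r$.

Define the *profile* of a node $v$ as $(d,t,a,b)$. Here $d$ is its degree and $t$ is the number of triangles through it. The entries $a$ and $b$ count the four-cycles through $v$ in which the opposite node is, respectively is not, adjacent to $v$.

If all nodes of two such graphs $\widetilde X$ of equal order have the same profile, then $r$-ℓWL⁺ gives them all the same color in every round. The graphs are then equivalent. For $r$-ℓWL it suffices that $d$, $t$ and $a+b$ agree.

By b), the copies of $X$ are induced and edge-disjoint. Together with a) and c), this shows that the profile of a node of type $i$ is the sum of the profiles in $X$ of the nodes of type $i$. The same holds for tip and spine, since a diamond has a spanning four-cycle. We use the following roles.

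| role | node of $K_2$ | node of $C_3$ | node of $C_4$ | tip of $D$ | spine node of $D$ | node of $K_4$ |
|---|---|---|---|---|---|---|
| profile | (1,0,0,0) | (2,1,0,0) | (2,0,0,1) | (2,1,0,1) | (3,2,1,0) | (3,3,3,0) |

The next table defines six graphs $\widetilde X$. Each row lists how many nodes of $X$ in each role receive the given type, and any assignment with these numbers will do. The graphs $G_2$ and $H_2$ have two types and are both built from $Y=D+2C_3+C_4+2K_2$. The other four have one type.

| graph | $X$ | $K_2$ | $C_3$ | $C_4$ | tip | spine | $K_4$ | profile |
|---|---|---|---|---|---|---|---|---|
| $G_1$ | $D+5K_2$ | 10 | 0 | 0 | 2 | 2 | 0 | (20,6,2,2) |
| $H_1$ | $2C_3+C_4$ | 0 | 6 | 4 | 0 | 0 | 0 | (20,6,0,4) |
| $G_2$, each type | $Y$ | 2 | 3 | 2 | 1 | 1 | 0 | (17,6,1,3) |
| $H_2$, type 1 | $Y$ | 4 | 2 | 1 | 2 | 1 | 0 | (17,6,1,3) |
| $H_2$, type 2 | $Y$ | 0 | 4 | 3 | 0 | 1 | 0 | (17,6,1,3) |
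| $G_3$ | $K_4+8C_3+3C_4$ | 0 | 24 | 12 | 0 | 0 | 4 | (84,36,12,12) |
| $H_3$ | $6D+12K_2$ | 24 | 0 | 0 | 12 | 12 | 0 | (84,36,12,12) |

Thus $G_1,H_1$ are $r$-ℓWL equivalent, and the other two pairs are $r$-ℓWL⁺ equivalent.

*Proof of i).* By Lemma 2, there is a constant $\kappa$ such that $h_{C_6}=\kappa$ on $H_1$ and $h_{C_6}=\kappa-36$ on $G_1$. The homomorphism counts of $C_6$ differ by $36N$.

*Proof of ii).* By Lemma 2, there is a constant $\kappa$ such that $h_{C_6}=\kappa$ on $G_2$, while $h_{C_6}$ equals $\kappa-6$ and $\kappa+6$ on the two types of $H_2$. Let $F$ be the two hexagons, rooted at their common node. Then $h_F=h_{C_6}^2$, so

$$\hom(F,H_2)-\hom(F,G_2)=N\big((\kappa-6)^2+(\kappa+6)^2-2\kappa^2\big)=72N.$$

*Proof of iii).* Root the fan $F$ at its node of degree 4. Then $h_F(v)$ counts the walks of length 3 in the graph induced on the neighbors of $v$. By b) and c), that graph is the disjoint union of the corresponding graphs for the roles of $v$. A tip or a node of $C_3$ contributes an edge, with 2 walks. A spine node contributes a path on three nodes, with 8 walks. A node of $K_4$ contributes a triangle, with 24 walks. The other roles contribute no edges. Hence $h_F=24\cdot2+4\cdot24=144$ on $G_3$, whereas $h_F=12\cdot2+12\cdot8=120$ on $H_3$.

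*Connected examples.* Add a node $z$ to each graph, and join it to every old node by a separate new path of length $r+2$. This creates no cycle of length at most $r+2$. By induction on the round, the color of a node depends only on its distance from $z$, in the same way in both graphs of a pair. The pairs therefore remain equivalent.

No diamond is created, and no neighborhood gains an edge. By Lemma 2 in cases i) and ii), and because $h_F$ vanishes on new nodes in case iii), the new nodes contribute equally to both counts. The three computations above apply unchanged to the old nodes, with new constants $\kappa$. ∎

## D Appendix for Section 5.3

*Proof of Theorem 3.* Both kinds of counts are multiplicative over components, so let $F$ be connected and rooted. Let $b_F(v)$ count the homomorphisms that send the root to $v$ and are injective on each block. For a single node, $b_F=h_F=1$. Otherwise, removing a block as in Appendix A gives

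$$b_F(v)=b_{F_0}(v)\sum_{\mathbf p\in\mathcal N_{k-1}(v)}\ \prod_{i=1}^kb_{F_i}(p_i),\qquad h_F(v)=h_{F_0}(v)\sum_{\mathbf p\in\mathcal W_{k-1}(v)}\ \prod_{i=1}^kh_{F_i}(p_i).$$

By induction and (1), $b_F$ is determined under $r$-ℓWL and $h_F$ is determined under $r$-wWL. For a fan cactus, restrict both sums to those $\mathbf p$ with $p_i$ adjacent to $v$ for each chord $x_0x_i$, and use the tests marked ⁺. Summing over $v$ completes the proof. ∎
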